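# The Price of Distinguishability in PAC-Learning Unambiguous NTS Languages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clark's algorithm learns unambiguous NTS languages from a number of positive examples that grows as $\mu_1^{-l}$, where $\mu_1$ is the distinguishability and $l$ is the length of the longest production. We ask whether this term is a cost of information or of computation. We show that, with unlimited computation, polynomially many examples suffice without any distinguishability assumption. If learning parity with noise is hard, however, then for every $l\ge2$ no polynomial time learner can lower the exponent $l$ by any amount. The other two parameters, reachability and separability, are needed however much computation is allowed.

## 1 Introduction

Positive results in probabilistic grammatical inference usually come with parameters that measure the difficulty of the target. To understand such a result we need to know which parameters belong to the problem and which only to the algorithm. For deterministic probabilistic automata the main parameter is distinguishability [RST98, CT04]. Without it the automata can encode noisy parity [KMR+94], and [BCG10] gives a nearly linear lower bound in its reciprocal for learners restricted to certain statistical queries.

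[Cla06] carries this approach over to unambiguous non-terminally separated (NTS) grammars, using three parameters: distinguishability $\mu_1$, reachability $\mu_2$ and separability $\nu$. The last two enter the bound quadratically. The first enters as $\mu_1^{-l}$, a term which Clark singles out as troubling. It arises because the algorithm waits until the $l$ symbols of a production all take frequent yields at once. [LI10] extends the result to larger classes by reduction to this algorithm, and [SY16] treats other distributional classes under other assumptions. We know of no lower bound in Clark's setting.

The term looks like an artefact. A learner could pool the strings that it already knows to be congruent, rather than wait for one of them to recur. Pooling of this kind does give exponential savings on random hierarchical grammars [KFW26]. In this paper we ask what the term really pays for, and obtain three answers.

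- It does not pay for information. A polynomial sample determines a correct hypothesis, whatever $\mu_1$ may be (Theorem 1).
- It is exactly the price of efficiency. Under the noisy parity assumption, the least exponent of $1/\mu_1$ attainable in polynomial time is $l$, for each $l\ge2$. This holds even if we allow an arbitrary polynomial in the other parameters, and hypotheses that are not grammars (Theorem 2).
- Reachability and separability do pay for information. Without either of them exponentially many examples are needed (Theorem 3).

The second answer is the main one. Hiding a parity in the probabilities, as in [KMR+94], is not enough to prove it, since our learner need only find the language. Moreover, separability forces every syntactic distinction to leave a statistical trace. We construct languages in which the trace is large for each string but has a pseudorandom sign, so that it cancels when strings are pooled. The sign is exposed only when all $l$ symbols of a production take their frequent yields together.

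## 2 Notation and Definitions

We write $\Sigma$ for the alphabet, $\lambda$ for the empty string, and $Sub(L)$ for the set of nonempty substrings of strings of $L$. A *context* $c$ is a pair of strings, and $c[u]$ is the result of placing $u$ between them. Strings $u,v$ are *congruent*, $u\equiv_L v$, if $c[u]\in L\Leftrightarrow c[v]\in L$ for all $c$. Congruence is preserved by concatenation.

### 2.1 Grammars

A grammar has non-terminals $V$, a set of initial symbols, and productions $N\to\alpha$ with $\alpha\in(V\cup\Sigma)^+$. Its *size* is $|\Sigma|+|V|+\sum_{N\to\alpha}(1+|\alpha|)$. We assume that it has no useless symbols. A *yield* of $N$ is a terminal string derived from $N$.

**Definition 1.** A grammar is *NTS* if $N\Rightarrow^*\alpha\beta\gamma$ and $N'\Rightarrow^*\beta$ imply $N\Rightarrow^*\alpha N'\gamma$, for all non-terminals $N,N'$. It is *UNTS* if in addition each sentence has exactly one derivation tree.

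### 2.2 Distributions

A PCFG gives positive probabilities to the initial symbols and productions. We assume that it defines a distribution $D$, whose support is then its language $L$. For $u\in Sub(L)$, the expected number of occurrences and the *context distribution* are
$$E_D(u)=\sum_c D(c[u]),\qquad C_u(c)=\frac{D(c[u])}{E_D(u)}.$$
We write $\|\cdot\|$ for the $L_\infty$ norm and $\|\cdot\|_1$ for the $L_1$ norm. Variation distance is half the $L_1$ distance.

### 2.3 Noisy Parity

A *parity example* for $z\in\{0,1\}^m$ is a pair $(x,y)$, where $x$ is uniform in $\{0,1\}^m$ and $y\in\{\pm1\}$ has conditional mean $\rho(-1)^{z\cdot x}$. We use the standard decisional assumption [BFKL93].

**Assumption (LPN).** For some rational constant $0<\rho<1$, no probabilistic polynomial time algorithm distinguishes parity examples for a uniformly random $z$ from uniformly random pairs, with constant advantage for all large $m$.

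## 3 Learnability and Parameters

The following lemma and definition are Lemma 1 and Definitions 3–5 of [Cla06].

**Lemma 1.** *In a UNTS PCFG, all yields of a non-terminal $N$ have the same context distribution, which we denote by $C_N$.*

**Definition 2.** Let $\mu_1,\mu_2,\nu\in(0,1]$. A UNTS PCFG is

- *$\mu_1$-distinguishable* if every non-terminal derives some yield with probability greater than $\mu_1$;
- *$\mu_2$-reachable* if $\|C_N\|>\mu_2$ for every non-terminal $N$;
- *$\nu$-separable* if $\|C_u-C_v\|\ge\nu\min(\|C_u\|,\|C_v\|)$ whenever $u,v\in Sub(L)$ and $u\not\equiv_L v$.

We let $s$ bound the size of the grammar and $l$ the lengths of its right hand sides. We use two measures of sentence length. The first is a bound $B$ on $\sum_w|w|^2D(w)$, which is Clark's length parameter up to a factor of two. The second is a *tail bound* $T\ge1$, meaning that $D(|w|>jT)\le2^{-j}$ for all positive integers $j$. Given $T$ we may take $B=O(T^2)$.

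A *learner* receives $\Sigma$, these parameters, $\epsilon$, $\delta$ and a sample drawn independently from $D$. With probability at least $1-\delta$ it must output a hypothesis $H$ such that
$$H\subseteq L\quad\text{and}\quad D(L\setminus H)\le\epsilon .$$
This is the guarantee given in [Cla06]. A learner is *efficient* if it runs in time polynomial in the length of the sample and the parameters, and membership in $H$ can be decided in polynomial time.

**Definition 3.** Fix $l$. A learner has *exponent* $e\ge0$ if, for some polynomial $Q$, its sample size is at most
$$\mu_1^{-e}\,Q\big(s,T,1/\mu_2,1/\nu,1/\epsilon,1/\delta,\log(1/\mu_1)\big).$$

Throughout we put $\gamma=\nu\mu_2/8$. Both algorithms below use separability only through the next lemma.

**Lemma 2.** *Let $D$ be $\nu$-separable, and let $F$ be a function on contexts with $\|F\|\ge\mu_2/2$. If $\|C_u-F\|\le\gamma$ and $\|C_v-F\|\le\gamma$, then $u\equiv_L v$.*

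*Proof.* Both $\|C_u\|$ and $\|C_v\|$ are at least $3\mu_2/8$, whereas $\|C_u-C_v\|\le\nu\mu_2/4$. QED

## 4 Algorithms

### 4.1 Unlimited Computation

The first learner fits a reachable UNTS PCFG to the sample and discards its rare productions. The fitted grammar may have a quite different structure from the target. The point to be proved is that, after pruning, it generates no string at all outside $L$. Put
$$\beta=\frac{\epsilon}{2s},\qquad \eta=\frac{\gamma^2\beta^3}{512B^2}.$$
Let $\mathcal C$ be the class of $\mu_2$-reachable UNTS PCFGs over $\Sigma$ with size at most $s$ and second moment of length at most $B$. The fitting step is a routine discretisation, of the kind used in [AW92].

**Proposition 1.** *From $O(\eta^{-2}(s\log(sB/\eta)+\log(1/\delta)))$ sentences one can select, with probability at least $1-\delta$, a $G'\in\mathcal C$ whose distribution $D'$ satisfies $\|D-D'\|_1\le\eta$.*

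*Proof.* By unambiguity, no non-terminal repeats in a chain of unary productions. A derivation of $w$ therefore makes at most $1+2s|w|$ random choices, and the expected number is at most $3sB$. Suppose that two members of $\mathcal C$ have the same grammar, and that corresponding probabilities differ by at most $\tau$. Couple their leftmost derivations. Each choice separates them with probability at most $s\tau$, so their $L_1$ distance is at most $6s^2B\tau$.

Take $\tau=\eta/(36s^2B)$. For each of the $2^{O(s\log s)}$ grammars, divide the parameter space into cubes of side $\tau$, and pick a member of $\mathcal C$ from each cube that contains one. The resulting set $\mathcal N$ has $\log|\mathcal N|=O(s\log(sB/\eta))$, and some member is within $\eta/6$ of $D$.

From $O(\eta^{-2}\log(|\mathcal N|/\delta))$ examples, the minimum distance estimate [Yat85; DL01, Chapter 6] selects, with probability $1-\delta$, a member whose $L_1$ error is at most three times the least error plus $\eta/2$. QED

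Fix such a $G'$, with language $L'$. For $u\in Sub(L')$ let
$$\Delta(u)=\sum_c|D(c[u])-D'(c[u])|.$$
Call $u$ *faithful* if $\Delta(u)\le\frac\gamma2E_{D'}(u)$. Call a sentence *good* if it lies in $L\cap L'$ and all its nonempty substrings are faithful.

**Lemma 3.** *Any two faithful yields of a non-terminal $N$ of $G'$ are congruent in $L$.*

*Proof.* For nonzero summable functions $f,g$, the normalised functions $f/\|f\|_1$ and $g/\|g\|_1$ are at $L_1$ distance at most $2\|f-g\|_1/\|g\|_1$. So a faithful yield $u$ lies in $Sub(L)$, and $C_u$ is within $\gamma$ of the context distribution of $N$ in $G'$. The latter has norm greater than $\mu_2$, and Lemma 2 applies. QED

**Lemma 4.** *A sentence drawn from $D'$ is good with probability at least $1-3\beta/4$.*

*Proof.* Let $n=2\sqrt{B/\beta}$. The sentence is longer than $n$ with probability at most $\beta/4$. It lies outside $L$ with probability at most $\eta\le\beta/4$.

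A string $w$ has at most $n|w|$ occurrences of nonempty substrings of length at most $n$. By the Cauchy–Schwarz inequality,
$$\sum_{|u|\le n}\Delta(u)\le n\sum_w|w|\,|D(w)-D'(w)|\le n\sqrt{2B\eta}.$$
An unfaithful $u$ has $E_{D'}(u)<2\Delta(u)/\gamma$. The expected number of unfaithful substrings of length at most $n$ is therefore at most $2n\sqrt{2B\eta}/\gamma=\beta/4$. QED

**Theorem 1.** *With unlimited computation, the $\mu_2$-reachable, $\nu$-separable UNTS PCFGs are learnable from a sample polynomial in $s$, $B$, $1/\mu_2$, $1/\nu$, $1/\epsilon$ and $\log(1/\delta)$. In particular there is a learner of exponent $0$, with one polynomial for all $l$.*

*Proof.* Let $\hat G$ consist of the productions and initial symbols of $G'$ that a sentence drawn from $D'$ uses with probability at least $\beta$. At most $s$ items are discarded, so $D(L\setminus L(\hat G))\le s\beta+\eta\le\epsilon$.

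By Lemma 4, each retained item is used in a good sentence. So each non-terminal $N$ occurring in $\hat G$ has a faithful yield in $G'$. By Lemma 3 all such yields lie in one class $\phi(N)$ of $\equiv_L$. For a letter $a$, let $\phi(a)$ be its class.

Take a retained production $N\to X_1\dots X_j$. A good sentence using it supplies strings $u_i\in\phi(X_i)$ with $u_1\dots u_j\in\phi(N)$. Since $\equiv_L$ is a congruence,
$$\phi(X_1)\cdots\phi(X_j)\subseteq\phi(N).$$
By induction every yield of $N$ in $\hat G$ lies in $\phi(N)$. If $N$ is a retained initial symbol, then $\phi(N)$ contains a good sentence and so is contained in $L$. Thus $L(\hat G)\subseteq L$. QED

### 4.2 Polynomial Time

The second learner is Clark's PACCFG, with inessential changes. We include a short analysis for a specific reason. Proposition 6 of [Cla06] takes congruent strings to have equal context distributions. This does not follow from Definition 2, and it fails for the languages of Section 5. We therefore check that the algorithm needs only Lemma 1.

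**Proposition 2** (essentially [Cla06]). *There is an efficient learner of exponent $l$.*

*Proof.* Let $\theta=\epsilon\mu_1^l/(3s)$ and $\xi=\gamma/9$. Choose $n=O(T\log(T/\xi\theta))$ so that $\sum_{|w|>n}|w|D(w)\le\xi\theta/2$. Let $\hat D(w)$ be the relative frequency of $w$ in the sample if $|w|\le n$, and $0$ otherwise. Define $\hat E$ and $\hat C$ from $\hat D$.

Each of $\hat D(u)$ and $\hat E(u)$ is an average of independent variables in $[0,n]$, with bias at most $\xi\theta/2$. Apply Chernoff bounds to all strings of length at most $n$. With $O(n^2\xi^{-2}\theta^{-1}\log(s/\delta))$ sentences we obtain, with probability $1-\delta$ and for all nonempty $u$,
$$|\hat D(u)-D(u)|\le\xi\max(D(u),\theta),\qquad|\hat E(u)-E_D(u)|\le\xi\max(E_D(u),\theta).$$

Let $U=\{u:\hat E(u)\ge2\theta\}$. This set is closed under nonempty substrings and contains every $u$ with $E_D(u)\ge3\theta$. Each $u\in U$ has $E_D(u)\ge\theta$, whence $\|\hat C_u-C_u\|\le2\xi/(1-\xi)\le3\xi$.

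Join $u,v\in U$ if $\|\hat C_u\|\ge\mu_2/2$ and $\|\hat C_u-\hat C_v\|\le6\xi$. The non-terminals of the hypothesis are the connected components $[u]$. Its productions are $[a]\to a$ for letters $a\in U$, and $[uv]\to[u][v]$ for $uv\in U$. A component is initial if it contains a sampled sentence. By Lemma 2 with $F=\hat C_u$, joined strings are congruent. Hence $[u]$ derives only strings congruent to $u$, and the hypothesis is contained in $L$.

For each target non-terminal $N$ fix a yield $u_N$ of probability greater than $\mu_1$, and let $u_a=a$ for letters. Suppose that $N\to X_1\dots X_j$ is used with probability at least $\epsilon/s$. Then $u_N$ and $u_{X_1}\dots u_{X_j}$ both have expected count at least $3\theta$. By Lemma 1 and reachability they lie in one component, so $[u_N]\Rightarrow^*[u_{X_1}]\dots[u_{X_j}]$. Likewise, if an initial symbol $S$ has probability at least $\epsilon/s$, then $u_S$ is sampled and $[u_S]$ is initial. The sentences that use any other item have total probability at most $\epsilon$. QED

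## 5 Hard Languages

We describe the languages informally first. A typical sentence contains $d$ bits, and is grammatical unless these spell a secret key. The key is exponentially unlikely, so its absence goes unnoticed, but a correct hypothesis must exclude it. Separability obliges us to leak the distance from the key. We leak it through a correlation between the first and last letters of the sentence, and multiply that correlation by a secret parity. Distinguishability obliges us to give each non-terminal a frequent yield, so we allow any constituent to be replaced by a single letter. Following [CF20] we call such a letter an anchor.

Fix integers $l\ge2$, $m\ge1$, $d\ge2$, a number $0<\rho<1$, a *key* $k\in\{0,1\}^d$ and a vector $z\in\{0,1\}^m$.

**The tree.** Take an ordered binary tree whose $d$ leaves are called *gates*. Its nodes, including the gates, are the *upper* nodes. Give each gate $l$ children, each of which is the root of a binary tree called a *block*. The nodes of the blocks are *lower* nodes. Every block has $m$ *parity leaves*, numbered $1,\dots,m$. The first block of gate $i$ has one further leaf, *key leaf* $i$.

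No node has exactly one child, so the whole tree has $K\le2d(lm+1)$ nodes, and distinct nodes cover distinct intervals of leaves. Let $d_v$ be the number of key leaves covered by $v$. Fix $0<\mu\le1/(16K)$.

**Letters.** Each node has letters of its own, each with a *state* consisting of a *value* and a *sign*.

- A leaf has two letters, representing the bits $0$ and $1$. At a key leaf the value is the bit and the sign is $+1$. At a parity leaf numbered $j$ the value is $0$, and the sign is $-1$ exactly when both the bit and $z_j$ are $1$.
- An inner node $v$ has one letter, an *anchor*, for each state in $\{0,\dots,d_v\}\times\{\pm1\}$.

In addition there are four *brackets* $\langle_v^{\pm},\ \rangle_v^{\pm}$ for each node $v$.

**Phrases.** A *phrase* of $v$ is either a letter of $v$ or a concatenation of phrases of its children, in order. In the second case its sign is the product of their signs and its value is the sum of their values. There is one exception: at gate $i$ the sum is a single bit, and the value is that bit plus $k_i$ modulo $2$. We write $val(w)$ and $sgn(w)$. A string is a phrase of $v$ exactly when the intervals of its letters, in order, partition the interval of $v$, and its decomposition is then unique.

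The *cost* of an anchor of an upper node is its value. The cost of a letter of a lower node covering key leaf $i$ is its value plus $k_i$ modulo $2$. All other letters and brackets have cost $0$, and the cost of a string is the sum over its letters. At an upper node the cost of a phrase equals its value. At a lower node it is a function of its value. Hence:

$$\text{two phrases of one node with different costs have different values.}\tag{1}$$

The distribution $R_v$ on phrases of $v$ is defined recursively. At a leaf it is uniform. At an inner node, with probability $\mu$ it chooses an anchor, with a $\mathrm{Binomial}(d_v,\frac12)$ value and an independent uniform sign. Otherwise it *expands* $v$, drawing independent phrases of the children. Note that $R_v$ depends on neither $k$ nor $z$. By induction, the value of a phrase drawn from $R_v$ is $\mathrm{Binomial}(d_v,\frac12)$.

**Sentences.** Let $L_0$ consist of the strings $\langle_v^a\,w\,\rangle_v^b$, where $v$ is any node, $w$ is a phrase of $v$ and $a,b\in\{\pm1\}$. Let $\kappa_v=1/(2K)$, with an extra $\frac12$ at the root. Put
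$$h(w)=\begin{cases}\rho\,val(w)\,sgn(w)/d&\text{if $v$ is upper,}\\ \rho\,val(w)/d&\text{if $v$ is lower.}\end{cases}$$
Thus $|h(w)|=\rho\,val(w)/d<1$. Define two distributions on $L_0$:
$$D_0(\langle_v^a w\rangle_v^b)=\tfrac14\kappa_vR_v(w),\qquad D_1(\langle_v^a w\rangle_v^b)=\tfrac14\kappa_vR_v(w)\big(1+ab\,h(w)\big).$$

A string of $L_0$ is *forbidden* if $v$ is the root and its cost is $0$. The forbidden strings have $D_1$-probability at most $2^{-d}$. The target language $L$ is $L_0$ without them, and the target distribution $D_{k,z}$ is $D_1$ conditioned on $L$.

### 5.1 Bounds

**Proposition 3.** *$D_{k,z}$ is generated by a UNTS PCFG of size $O(K(d^2+l2^l))$, with right hand sides of length at most $l$ and sentences of length at most $K+2$.*

*Proof.* The non-terminals are $[v,q]$ and $[v,q,a]$, for nodes $v$, states $q$ and signs $a$, together with an initial symbol $S$. The productions, with weights, are as follows.

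- $[v,q]\to t$, for each letter $t$ of $v$ in state $q$, with weight $R_v(t)$.
- $[v,q]\to[v_1,q_1]\dots[v_j,q_j]$, where $v_1,\dots,v_j$ are the children of $v$ and their states combine to $q$, with weight $1-\mu$.
- $[v,q,a]\to\langle_v^a\,[v,q]$, with weight $1$.
- $S\to[v,q,a]\,\rangle_v^b$, with weight $\kappa_v(1+abh)/4$, where $h$ is determined by $v$ and $q$.

Delete the root non-terminals of value $0$, and then all useless symbols. Each string of $L$ has exactly one tree, whose weight is its $D_1$-probability.

We now normalise in the usual way [Chi99]. Let $Z(X)$ be the total weight of the finitely many trees with root $X$, with $Z=1$ for terminals. Multiply the weight of $N\to X_1\dots X_j$ by $Z(X_1)\cdots Z(X_j)/Z(N)$. This gives a PCFG for $D_{k,z}$, in which $[v,q]$ generates $R_v$ conditioned on the state $q$.

For the NTS property, regard $[v,q]$ as a further letter of $v$ in state $q$. The forms derived from $[v,q]$ are then phrases of $v$ in state $q$. Suppose that one of them occurs inside a form derived from $N$. Its symbols partition the interval of $v$, so the derivation from $N$ has a node $[v,q']$ that spans exactly this occurrence. A phrase determines its state, so $q'=q$, and the occurrence can be contracted to $[v,q]$.

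A form derived from $[v,q,a]$ in one or more steps is $\langle_v^a$ followed by a whole phrase of $v$. The same argument applies to it, since that bracket is introduced only by some $[v,q',a]$. Finally, a form derived from $S$ begins and ends with symbols that occur only at the respective ends of a form. It is therefore not a proper substring of any form, and no other non-terminal derives it. QED

**Proposition 4.** *This PCFG is $\mu/3$-distinguishable and $1/(9K)$-reachable.*

*Proof.* Let $v$ be an inner node, and let $p$ be the binomial probability of the value in $q$. Under $R_v$ the state $q$ has probability at most $p$, and its anchor has probability $\mu p/2$. So $[v,q]$ and $[v,q,a]$ have yields of probability at least $\mu/2$. At a leaf they have yields of probability at least $\frac12$. Some sentence whose node is a leaf has probability at least $1/(16K)\ge\mu$, which deals with $S$.

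Let $u$ be a yield of $[v,q]$. It can occur in a sentence only as the phrase of $v$, so $E_{D_1}(u)\le R_v(u)$. The four strings $\langle_v^au\rangle_v^b$ are not forbidden, and their total $D_1$-probability is $\kappa_vR_v(u)$. Removing forbidden contexts only increases their share. Hence $\|C_u\|\ge\kappa_v/4\ge1/(8K)$. A yield of any other non-terminal has at most two contexts. QED

Separability concerns all substrings, whether or not they are constituents. This is the reason for having a bracket at each end: a proper substring always leaves one of them in its context.

**Proposition 5.** *This PCFG is $\rho/(4d)$-separable.*

*Proof.* Let $u,u'\in Sub(L)$ be non-congruent. If they share no context in $L$, then $C_u$ and $C_{u'}$ have disjoint supports and we are done. Suppose that they share one. It is not $(\lambda,\lambda)$, since a sentence has no other context and any two sentences are therefore congruent.

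The shared context thus contains a bracket, which identifies the node of the sentence. It follows that $u$ and $u'$ cover the same leaves and contain the same brackets up to sign. So they have the same contexts in $L_0$, each of which contains a bracket. Since they are not congruent in $L$, some context makes exactly one of them forbidden. Their costs therefore differ.

Let $c$ maximise $C_u$, and obtain $\bar c$ by reversing the sign of one bracket in $c$. Let $h$ and $h'$ belong to the phrases in $c[u]$ and $c[u']$. By (1),
$$\big||h|-|h'|\big|\ge\rho/d.$$
Put $A=C_u(c)+C_u(\bar c)$ and $A'=C_{u'}(c)+C_{u'}(\bar c)$. The definition of $D_1$ gives
$$|C_u(c)-C_u(\bar c)|=|h|A,\qquad|C_{u'}(c)-C_{u'}(\bar c)|=|h'|A'.$$
This holds also if $c[u']$ is forbidden, when $A'=0$. Writing $\Delta=\|C_u-C_{u'}\|$, we have $|A-A'|\le2\Delta$ and $\big||h|A-|h'|A'\big|\le2\Delta$. Consequently
$$\frac\rho d\,\|C_u\|\le\big||h|-|h'|\big|\,A\le2\Delta+|h'|\,|A-A'|\le4\Delta .$$
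QED

## 6 Proof of the Lower Bounds

From now on $\epsilon=\delta=1/20$. The alphabet and the parameters given to the learner are those of Section 5, which depend on neither $k$ nor $z$. We first show that a successful learner must detect the key.

**Lemma 5.** *Suppose that a learner succeeds on every $D_{k,z}$ from $M$ sentences. There is a test, taking $k$ and $M$ sentences as input, with the following properties.*

1. *If $k$ is uniform and independent of the sentences, it accepts with probability $\frac12$.*
2. *If the sentences are drawn from $D_{k,z}$, it accepts with probability at least $0.57$.*

*The test runs the learner once and decides membership in its hypothesis twice.*

*Proof.* Call a string of $L_0$ *plain* if its node is the root and it has no anchors. The test runs the learner to obtain $H$ and draws a uniform plain string $w$. It forms $w_k$ by overwriting the key bits of $w$ with $k$. It accepts with probability
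$$\tfrac12\big(1+\mathbf 1[w\in H]-\mathbf 1[w_k\in H]\big).$$
In the first case, each of $w$ and $w_k$ is uniform and independent of $H$, which proves the claim.

For the second case, let $\kappa\ge\frac12$ be the weight of the root and $W$ the set of plain strings. The distribution $D_0$ is constant on $W$, and $\frac{15}{16}\kappa\le D_0(W)\le\kappa$. A fraction $2^{-d}\le\frac14$ of $W$ is forbidden, and $D_1$ agrees with $D_0$ after summing over the bracket signs. Hence $D_{k,z}(W)\ge0.7\kappa$. Also $D_{k,z}\le\frac83D_0$, so each plain string has probability at most $\frac83\kappa/|W|$.

If the learner succeeds, then $D_{k,z}(H\cap W)\ge0.7\kappa-\epsilon\ge0.6\kappa$, so $H$ contains at least a fifth of $W$. It does not contain $w_k$, which is forbidden. The expected difference of the two indicators is therefore at least $0.95/5-0.05=0.14$. QED

The next step is the central one. An anchor inside a block removes only part of the parity, so sentences mix partial parities with complete ones. Since all blocks use the same $z$, one complete block can absorb everything else by linearity. The same property of noisy parity underlies the key-dependent security proofs of [ACPS09].

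**Lemma 6.** *There is an efficient randomised map that takes $k$ and a pair $(x,y)\in\{0,1\}^m\times\{\pm1\}$ to a string of $L_0$, with the following properties.*

1. *If $(x,y)$ is uniform, the distribution of the output does not depend on $k$.*
2. *If $(x,y)$ is a parity example for $z$, the output is within variation distance $(m\mu)^l+2^{-d}$ of $D_{k,z}$.*

*Proof.* Draw $v$, $w$ and $a$ as in $D_0$. We output $\langle_v^aw\rangle_v^b$ after carrying out the first of the following steps that applies.

(i) Suppose that $v$ is lower, or that every letter of $w$ belongs to an upper node. Then $h(w)$ depends on neither $k$ nor $z$. Draw $b$ with mean $a\,h(w)$.

(ii) Otherwise some gate was expanded. Consider the leftmost such gate. If each of its $l$ blocks contains an anchor, draw $b$ uniformly.

(iii) Otherwise take the leftmost block of that gate without an anchor. Overwrite its $m$ parity bits so that, for each $j$, the bits of all parity leaves numbered $j$ that appear in $w$ sum to $x_j$ modulo $2$. Let $\sigma$ be the product of the signs of the anchors in $w$. With probability $val(w)/d$ put $b=a\sigma y$, and otherwise draw $b$ uniformly.

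The map never uses $z$. It uses $k$ only to compute $val(w)$ in (iii). If $(x,y)$ is uniform, then $b$ in (iii) is uniform and independent of $(v,w,a)$, whatever that value is. This proves the first claim.

Now let $(x,y)$ be a parity example. Given the rest of $w$, the overwritten bits are a translate of $x$, and so are uniform. The distribution of $(v,w,a)$ is therefore unchanged. In (iii) we have $sgn(w)=\sigma(-1)^{z\cdot x}$, and $x$ is determined by $w$. The conditional mean of $ab$ is thus
$$\frac{val(w)}d\,\sigma\rho(-1)^{z\cdot x}=h(w).$$
So the output agrees with $D_1$ except in case (ii).

The choices at upper nodes determine which gate is considered. Given those choices its blocks are independent, and each has at most $m$ inner nodes. Case (ii) therefore has probability at most $(m\mu)^l$. Finally, $D_1$ is within $2^{-d}$ of $D_{k,z}$. QED

**Theorem 2.** *Assume LPN. For every $l\ge2$, the least exponent of an efficient learner for UNTS PCFGs with right hand sides of length at most $l$ is exactly $l$. The lower bound holds already for finite languages and $\epsilon=\delta=1/20$.*

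*Proof.* Proposition 2 attains the exponent $l$. Suppose that an efficient learner has exponent $e<l$. Take $\rho$ from the assumption, $d=m$ and $\mu=m^{-t}$, where the integer $t\ge3$ will be chosen below. Since $K=O(m^2)$, we have $\mu\le1/(16K)$ for large $m$.

By Propositions 3–5 we may take $\mu_1=m^{-t}/3$. For large $m$, each of $s$, $T$, $1/\mu_2$, $1/\nu$ and $\log(1/\mu_1)$ is at most $m^5$. The learner therefore uses $M\le m^{te+r}$ sentences, where $r$ does not depend on $t$. Fix $t>(r+l)/(l-e)$. Then $M$ is polynomial in $m$, and
$$M\big((m\mu)^l+2^{-m}\big)\le m^{r+l-t(l-e)}+M2^{-m}\longrightarrow0 .$$

Given $M$ pairs, choose $k$ uniformly, convert the pairs to sentences by Lemma 6, and apply the test of Lemma 5. On uniform pairs it accepts with probability $\frac12$. On parity examples it accepts with probability at least $0.57-o(1)$. All this takes polynomial time, contrary to LPN. QED

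The same languages show that the other two parameters are of a different kind. Here no assumption is needed.

**Theorem 3.** *For each $d\ge2$ there are two families of UNTS PCFGs, with $l=2$, on which every learner needs $\Omega(2^d)$ sentences for $\epsilon=\delta=1/20$, whatever its running time. In both families $s$, $T$ and $1/\mu_1$ are polynomial in $d$. Moreover:*

1. *in the first, $1/\mu_2$ is polynomial in $d$ and $1/\nu=4d\,2^{d/2}$;*
2. *in the second, $1/\nu=8d$.*

*Proof.* Take $l=2$, $m=1$, $z=0$ and $\mu=1/(16K)$. Since $D_0$ does not depend on $k$, Lemma 5 shows that, for some $k$, samples of size $M$ from $D_{k,z}$ and from $D_0$ are at variation distance at least $0.07$.

For the first family take $\rho=2^{-d/2}$. The Kullback–Leibler divergence of $D_1$ from $D_0$ is at most their $\chi^2$ divergence. This is the mean of $h^2$, which is at most $2^{-d}$. By Pinsker's inequality,
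$$0.07\le\sqrt{M2^{-d}/2}+M2^{-d},$$
so $M=\Omega(2^d)$.

For the second family take $\rho=\frac12$, and add $2d$ upper nodes, one above another, on top of the tree. The children of each are the previous root and a new *padding* leaf, placed $d$ times on the left and $d$ times on the right. The number $K$ now counts these nodes too. A padding leaf has two letters, representing bits, both of value $0$ and sign $+1$.

The states of the added nodes and leaves carry two extra flags. These record whether all the left, and whether all the right, padding bits below are $0$. Flags combine by conjunction. An anchor draws its flags independently, with the probabilities that they have under uniform bits. Only the new root has brackets, and its weight is $\kappa=1$. We put $h(w)=\rho\,val(w)/d$ if at least one flag is set, and $h(w)=0$ otherwise. Strings of cost $0$ are again forbidden.

The proofs of Proposition 3 and Lemma 5 apply unchanged. Anchors still have conditional probability at least $\mu/2$. The root has at most $8(d+1)$ anchors, and the likeliest has nonzero value, so some sentence has probability at least $\mu/(32(d+1))$. Thus $1/\mu_1$ is polynomial.

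For separability, let $u,u'$ be non-congruent strings of $Sub(L)$ with a common context. As in Proposition 5, they cover the same leaves, their costs differ, and one of them occurs in a forbidden string. Since the costs differ, they cover some key leaf. They do not cover all the key leaves, since a string of cost $0$ that does so occurs only in forbidden strings.

Hence no sentence containing $u$ has an anchor at an added node, and the padding on one side lies wholly in the context. Take $c$ maximising $C_u$ and set that padding to zeros. This leaves the sum $A$ of Proposition 5 unchanged, and it sets a flag. So $\big||h|-|h'|\big|\ge\rho/d$, and the same calculation gives $\nu=\rho/(4d)$.

Finally, a flag is set at the root with probability at most $2^{1-d}$. The target is therefore within $3\cdot2^{-d}$ of $D_0$, and $0.07\le3M2^{-d}$. QED

## 7 Discussion

The three parameters of [Cla06] play different roles. Reachability and separability together make a polynomial sample sufficient, and neither can be omitted. The first family of Theorem 3 also shows that the quadratic dependence on $1/\nu$ is necessary, up to logarithmic factors. Distinguishability is needed only to make the information accessible in polynomial time, and for that purpose Clark's simple algorithm already has the best exponent. Since Theorem 2 holds for every $l$, under LPN no efficient learner has a sample size polynomial in all the parameters at once.

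The closest earlier lower bound, that of [BCG10], concerns learning the distributions of automata with restricted queries. Theorem 2 is conditional, but it applies to every efficient learner, requires only that the language be learned, and determines the exponent. Gaps between the sample sizes of efficient and inefficient learners were exhibited for specially constructed concept classes in [DGR99]. Here one occurs in a class that was proposed for linguistic reasons.

[Cla06] suggests avoiding the term $\mu_1^{-l}$ by passing to binary productions where the NTS property survives. Our gates can be split in this way. However, for $l\ge3$ some new non-terminal then covers at least half the blocks of a gate, and has no anchor. The cost reappears in $\mu_1$.

There are three limits to these results. First, the matching upper bound is proved here with the tail bound $T$, whereas Theorem 1 and the lower bounds hold with the second moment $B$ as well. Secondly, the hard languages contain congruent phrases whose context distributions differ only through their signs. Definition 2 permits this, but Theorem 2 says nothing about the smaller class in which congruent strings always have equal context distributions. Thirdly, a gate has $2^{l+1}$ productions. This is harmless for fixed $l$, but we do not know whether the exponent can be reduced when $l$ is much larger than the logarithm of the size of the grammar.

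## References

[ACPS09] B. Applebaum, D. Cash, C. Peikert, and A. Sahai. Fast cryptographic primitives and circular-secure encryption based on hard learning problems. In *CRYPTO*, 2009.

[AW92] N. Abe and M. Warmuth. On the computational complexity of approximating distributions by probabilistic automata. *Machine Learning*, 9:205–260, 1992.

[BCG10] B. Balle, J. Castro, and R. Gavaldà. A lower bound for learning distributions generated by probabilistic automata. In *ALT*, 2010.

[BFKL93] A. Blum, M. Furst, M. Kearns, and R. Lipton. Cryptographic primitives based on hard learning problems. In *CRYPTO*, 1993.

[CF20] A. Clark and N. Fijalkow. Consistent unsupervised estimators for anchored PCFGs. *Transactions of the ACL*, 8, 2020.

[Chi99] Z. Chi. Statistical properties of probabilistic context-free grammars. *Computational Linguistics*, 25(1):131–160, 1999.

[Cla06] A. Clark. PAC-learning unambiguous NTS languages. In *ICGI*, LNAI 4201, pages 59–71, 2006.

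[CT04] A. Clark and F. Thollard. PAC-learnability of probabilistic deterministic finite state automata. *Journal of Machine Learning Research*, 5:473–497, 2004.

[DGR99] S. Decatur, O. Goldreich, and D. Ron. Computational sample complexity. *SIAM Journal on Computing*, 29(3):854–879, 1999.

[DL01] L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

[KFW26] D. J. Korchinski, A. Favero, and M. Wyart. Learn from your own latents and not from tokens: a sample-complexity theory. arXiv:2605.27734, 2026.

[KMR+94] M. Kearns, Y. Mansour, D. Ron, R. Rubinfeld, R. Schapire, and L. Sellie. On the learnability of discrete distributions. In *STOC*, pages 273–282, 1994.

[LI10] F. M. Luque and G. Infante-Lopez. PAC-learning unambiguous $k,l$-NTS$^{\le}$ languages. In *ICGI*, 2010.

[RST98] D. Ron, Y. Singer, and N. Tishby. On the learnability and usage of acyclic probabilistic finite automata. *Journal of Computer and System Sciences*, 56(2):133–152, 1998.

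[SY16] C. Shibata and R. Yoshinaka. Probabilistic learnability of context-free grammars with basic distributional properties from positive examples. *Theoretical Computer Science*, 620:46–72, 2016.

[Yat85] Y. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics*, 13(2):768–774, 1985.
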